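\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}

\title{Stochastic Variance Reduced Gradient Method with Centroid Acceleration: an Optimal Cubic Rate for $\ell_1$-Bounded Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated variance reduced methods such as FSVRG minimize an average of $n$ convex $L$-smooth functions plus a convex regularizer at the rate $O(1/S^2)$ in the number $S$ of epochs. The best known complexity is $O(n\log\log n+\sqrt{nLR_2^2/\varepsilon})$, where $R_p$ denotes the $\ell_p$ distance from the starting point to a solution. Under the same assumptions on the objective, we give a method with expected oracle complexity
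\[
O\Big(n\log\log n+\min_{1\le p\le2}\,n^{\frac{2}{p+2}}\,(LR_p^2/\varepsilon)^{\frac{p}{p+2}}\Big).
\]
The constant is absolute, and the method is told neither $p$ nor $R_p$. The choice $p=2$ recovers the known bound. The choice $p=1$ gives $(n^2LR_1^2/\varepsilon)^{1/3}$, which is an error of $O(LR_1^2/(nS^3))$ after $S$ passes. We prove that the second term is optimal among all randomized algorithms for every $p\in[1,2]$, and that no rotation-invariant method attains it for $p<2$. For $\mu$-strongly convex problems with an $s$-sparse solution, we replace the usual factor $\sqrt{nL/\mu}$ by $\min\{\sqrt{nL/\mu},(n^2sL/\mu)^{1/3}\}$.
\end{abstract}

\section{Introduction}
This paper concerns the composite finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\ \phi(x):=f(x)+g(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}
Each $f_i:\R^d\to\R$ is convex and $L$-smooth in the Euclidean norm, and $g$ is proper, closed and convex. We fix a minimizer $x_\star$ and a starting point $x_0$, and write $\phi_\star=\phi(x_\star)$ and $R_p=\|x_\star-x_0\|_p$. Shang, Liu, Cheng and Zhuo~\cite{fsvrg} analyze their method FSVRG in two cases.
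\begin{itemize}
\item Case 1: $\phi$ is $\mu$-strongly convex, as in elastic net logistic regression. They prove linear convergence.
\item Case 2: $\phi$ is only convex, as in Lasso and $\ell_1$-regularized logistic regression. They give the rate $O(1/S^2)$ and state the complexity $O(n\sqrt{(\phi(x_0)-\phi_\star)/\varepsilon}+\sqrt{nLR_2^2/\varepsilon})$.
\end{itemize}

In Case 1 the benchmark is the bound $O((n+\sqrt{nL/\mu})\log(1/\varepsilon))$ of Katyusha~\cite{katyusha}. In Case 2 the first term was later reduced to $n\log n$ by Varag~\cite{varag}, and to $n\log\log n$ by VRADA~\cite{vrada} and RECAPP~\cite{recapp}. The leading term $\sqrt{nLR_2^2/\varepsilon}$ has not changed, and it cannot be improved as a function of $R_2$~\cite{ws}.

However, the examples above are chosen for their sparse solutions, and $R_2$ does not reflect sparsity. For a single function, Guzm\'an~\cite{guzman} asked whether faster rates are possible when the domain is smaller than the ball of the norm that measures smoothness. It is now known that the right exponent for Euclidean smoothness on an $\ell_1$ ball is $3$ rather than $2$; see Loginov et al.~\cite{loginov}. We claim no novelty for that exponent when $n=1$. Our question is what the complexity is for finite sums. One could try to feed proximal steps to a single-function method, in the manner of Catalyst~\cite{catalyst}. The accurate inner solves used in that approach cost a logarithmic factor, so it would not even recover the known bound at $p=2$.

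\textbf{Contributions:} We propose a centroid SVRG method (CSVRG). It keeps the one-weight momentum rule of FSVRG, but starts the auxiliary variable of each epoch at the centroid of a log-concave measure restricted by earlier cuts.
\begin{itemize}
\item In Case 2, CSVRG attains the bound in the abstract for all $p\in[1,2]$ at once (Theorem~\ref{t2}). Up to a constant, this is never worse than the bounds of \cite{vrada,recapp}. It does not depend on $d$.
\item In Case 1 with an $s$-sparse solution, it improves on Katyusha's bound by a polynomial factor when $L/\mu\gg ns^2$ (Theorem~\ref{t1}).
\item In Case 2 we prove a lower bound for all randomized algorithms that matches up to the additive term $n\log\log n$ (Theorem~\ref{t3}). It also shows that FSVRG and its successors need order $\sqrt{nLR_1^2/\varepsilon}$ calls in the worst case, so a better analysis of those methods cannot give our rate.
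\end{itemize}
These are results on oracle complexity. The centroids need no oracle calls, but they take far more arithmetic than a step of FSVRG.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, and $\log\log n$ is understood to be at least $1$. As in~\cite{ws}, an oracle call returns $f_i(x)$ and $\nabla f_i(x)$ for a chosen pair $(i,x)$. The regularizer $g$ is known. A convex $M$-smooth function $h$ satisfies \cite[Theorem 2.1.5]{nesterov}
\begin{equation}\label{coco}
\|\nabla h(u)-\nabla h(y)\|^2\le 2M\,[h(u)-h(y)-\langle\nabla h(y),u-y\rangle].
\end{equation}

Our bounds use a classical interpolation norm between $\ell_1$ and $\ell_2$,
\[
\|w\|_{(k)}:=\min_{w=w'+w''}\big\{\|w'\|_1/\sqrt k+\|w''\|\big\},\qquad k\ge1 .
\]
Directly from the definition, for $1\le k\le S$,
\begin{equation}\label{mono}
\|w\|_{(1)}=\|w\|,\qquad \|w\|_{(S)}\le\|w\|_{(k)}\le\sqrt{S/k}\,\|w\|_{(S)} .
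\end{equation}
For $1\le p\le2$ we also have
\begin{equation}\label{lp}
\|w\|_{(k)}\le 2k^{1/2-1/p}\|w\|_p .
\end{equation}
To see this for $w\ne0$, let $w'$ keep the entries of modulus above $t=k^{-1/p}\|w\|_p$. Then $\|w'\|_1\le t^{1-p}\|w\|_p^p$ and $\|w''\|^2\le t^{2-p}\|w\|_p^p$.

The following parameters are fixed throughout. We have not tried to optimize constants.
\[
m=2^{-18}n,\qquad \Lambda=L/m=2^{18}L/n,\qquad \eta=64/n .
\]

\section{SVRG with Centroid Acceleration}
CSVRG has three layers. An epoch imitates a gradient step on a $\Lambda$-smooth function. A stage uses epochs to reduce the error by a constant factor. An outer loop schedules the stages.

\subsection{Epochs with a Certificate}
An epoch receives a snapshot $x\in\dom g$, a point $z\in\R^d$ and a momentum weight $\theta\in(0,1)$. Put $a=(1-\theta)/(\theta\Lambda)$ and
\[
X(y)=x+\theta(y-x),\qquad h_i(y)=\frac a\theta f_i(X(y)),\qquad \psi(y)=a\,g(y)+\tfrac12\|y-z\|^2 ,
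\]
and let $h=\frac1n\sum_ih_i$. The map $X$ is the momentum rule of~\cite{fsvrg}, and $h+\psi$ is a contracting proximal subproblem~\cite{doikov}. A \emph{run} along indices $i_1,i_2,\dots$ is the proximal SVRG iteration~\cite{svrg,proxsvrg} given by $y_0=z$ and
\[
y_t=\arg\min_y\Big\{\langle\nabla h_{i_t}(y_{t-1})-\nabla h_{i_t}(x)+\nabla h(x),\,y\rangle+\psi(y)+\frac{\|y-y_{t-1}\|^2}{2\eta}\Big\}.
\]

\paragraph{Algorithm 1: \textsc{Epoch}$(x,z,\theta)$.}
\begin{enumerate}
\item Make a run along $n+1$ independent uniform indices. Set $\hat y=\frac1n\sum_{t=1}^ny_t$ and $x^+=X(\hat y)$.
\item Make a second run along a uniformly random permutation of $\{1,\dots,n\}$. From its iterates form
\[
l(u)=\frac1n\sum_{t=1}^n\big[f_{i_t}(X(y_{t-1}))+\langle\nabla f_{i_t}(X(y_{t-1})),u-X(y_{t-1})\rangle\big].
\]
\item Set $\check y=\arg\min\,(a\,l+\psi)$, $v=(z-\check y)/a$ and $\ell(u)=l(\check y)+g(\check y)+\langle v,u-\check y\rangle$.
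\item Return $(x^+,\ell,v)$ if
\begin{equation}\label{test}
\phi(x^+)\le(1-\theta)\phi(x)+\theta\ell(z)-\frac{1-\theta}{2\Lambda}\|v\|^2 .
\end{equation}
Otherwise go back to step 1 with fresh randomness.
\end{enumerate}

The second run uses every component exactly once. Hence $l$ lies below $f$ for every outcome, like the lower models of MISO~\cite{miso}. We need this in order to make cuts; a model that is valid only in expectation would not do.

\subsection{Centroid Acceleration}
Let $\zeta'\in\R^d$ have independent entries with the Laplace density $\frac12e^{-|t|}$, and let $\zeta''$ be an independent standard Gaussian vector. For $c\in\R^d$ and $r>0$, let $\pi_{c,r}$ be the law of
\[
c+\frac r{12}(\zeta'+\zeta'').
\]
Its density is log-concave, being a convolution of log-concave densities. The centroid of a convex set $K$ means the mean of $\pi_{c,r}$ conditioned on $K$.

\paragraph{Algorithm 2: \textsc{Stage}$(x,c,\delta,k)$.}
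Set $\theta=1/(k+1)$, $r=\sqrt{k\delta/(2\Lambda)}$, $\tau=\phi(x)-\delta$ and $K=\R^d$. Repeat the following $3k$ times, and then return $x$.
\begin{enumerate}
\item Let $z$ be the centroid of $K$ under $\pi_{c,r}$.
\item Compute $(x^+,\ell,v)=\textsc{Epoch}(x,z,\theta)$. If $\phi(x^+)<\phi(x)$, set $x\leftarrow x^+$.
\item If $v\neq0$ and $\ell(z)>\tau+r\|v\|$, make the \emph{cut} $K\leftarrow K\cap\{u:\langle v,u-z\rangle\le0\}$.
\end{enumerate}

All values of $\phi$ used here are computed inside the epochs. The level $\tau$ and its combination with momentum come from level methods~\cite{lnn,lanlevel}. Cutting through centroids goes back to Levin and Newman~\cite{levin,newman}, and centroids of log-concave posteriors appear in learning theory~\cite{bayes}. Centers that admit few deep cuts are also known from nested convex body chasing~\cite{steiner}, and we do not claim the general plan of using such a center in a level method. The measure $\pi_{c,r}$ is chosen so that the number of cuts has no logarithmic factor.

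\subsection{Outer Loops}
\paragraph{Algorithm 3: CSVRG for Case 1.}
The inputs are $L$, $\mu$, $\varepsilon$, a sparsity bound $s\ge1$, a point $x_0\in\dom g$ and a bound $\Delta\ge\phi(x_0)-\phi_\star$. Set $x=x_0$ and
\[
Q=12\cdot10^4\Lambda/\mu,\qquad k=\big\lceil\min\{Q^{1/2},(2sQ)^{1/3}\}\big\rceil .
\]
For $j=1,\dots,\lceil\log_{3/2}(\Delta/\varepsilon)\rceil$, obtain $c$ from $x$ by keeping $s$ entries of largest modulus and zeroing the rest, and set $x\leftarrow\textsc{Stage}(x,c,(2/3)^j\Delta,k)$.

\paragraph{Algorithm 4: CSVRG for Case 2.}
The inputs are $L$, $\varepsilon$ and $x_0$. Let $b_j=2n^{2^{-j}}$ and $j_0=\lceil\log_2\log_2(2n)\rceil$.
\begin{enumerate}
\item Set $x=\arg\min_u\{\langle\nabla f(x_0),u\rangle+g(u)+\frac L2\|u-x_0\|^2\}$.
\item For $j=1,\dots,j_0$, replace $x$ by the point $x^+$ of \textsc{Epoch}$(x,x_0,1-1/b_j)$.
\item For $S=1,2,4,\dots$, perform \emph{round} $S$. That is, with $J=\lceil3\log_{3/2}S\rceil$, for $j=J,J-1,\dots,0$ set
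\[
x\leftarrow\textsc{Stage}(x,x_0,\delta_j,k_j),\qquad\delta_j=(3/2)^j\varepsilon,\quad k_j=\lceil(2/3)^{j/3}S\rceil .
\]
\end{enumerate}
The doubly exponential warm start in step 2 follows~\cite{vrada,recapp}.

\section{Convergence Analysis}
The analysis rests on one result about epochs and one about cuts.

\begin{lemma}[One epoch]\label{epoch}
Algorithm 1 stops almost surely and makes at most $16n$ oracle calls in expectation. Its output satisfies $x^+\in\dom g$, $\ell\le\phi$ on $\R^d$, and \eqref{test}.
\end{lemma}

The proof is in the Appendix. We use the lemma through the following consequence, obtained from \eqref{test} by maximizing over $\|v\|$. For any $\tau\in\R$ and $r\ge0$,
\begin{equation}\label{descent}
\ell(z)\le\tau+r\|v\|\quad\Longrightarrow\quad\phi(x^+)-\tau\le(1-\theta)(\phi(x)-\tau)+\frac{\Lambda\theta^2r^2}{2(1-\theta)} .
\end{equation}
To count cuts we need two published inequalities.

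\begin{lemma}[Gr\"unbaum's inequality, {\cite[Lemma 5.12]{lv}}]\label{grun}
Under a log-concave probability density on $\R^d$, every closed halfspace containing the mean has probability at least $1/e$.
\end{lemma}

\begin{lemma}[\v{S}id\'ak's inequality, \cite{sidak}]\label{sid}
If $(Z_1,\dots,Z_N)$ is a centered Gaussian vector and $t>0$, then $\Pr[\max_j|Z_j|\le t]\ge\prod_j\Pr[|Z_j|\le t]$.
\end{lemma}

By Lemma~\ref{grun}, a cut retains a fraction between $1/e$ and $1-1/e<2/3$ of the mass of $K$. In particular, all centroids in Algorithm 2 exist.

\begin{lemma}[Number of deep cuts]\label{cuts}
Let $K_0=\R^d$. For $j=1,\dots,N$, let $z_j$ be the centroid of $K_{j-1}$ under $\pi_{c,r}$, let $\nu_j$ be a unit vector with $\langle\nu_j,z_j-x_\star\rangle\ge r$, and let $K_j=K_{j-1}\cap\{u:\langle\nu_j,u-z_j\rangle\le0\}$. Then, for every decomposition $x_\star-c=w'+w''$,
\[
N\le60\,\|w'\|_1/r+360\,\|w''\|^2/r^2 .
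\]
\end{lemma}

\begin{proof}
We know that $\pi_{c,r}(K_N)\le(2/3)^N$, and we now bound this mass from below. Let $\rho=r/12$ and $W=\{y:|\langle\nu_j,y\rangle|\le6\text{ for all }j\}$. If $y,y'\in W$, then
\[
\langle\nu_j,\,x_\star+\rho(y+y')-z_j\rangle\le-r+12\rho=0\qquad\text{for all }j.
\]
Therefore
\[
\pi_{c,r}(K_N)\ge\Pr[\zeta'\in w'/\rho+W]\cdot\Pr[\zeta''\in w''/\rho+W].
\]
Comparing Laplace densities pointwise, the first factor is at least $e^{-\|w'\|_1/\rho}\Pr[\zeta'\in W]$. Since $W=-W$, the second factor equals
\[
e^{-\|w''\|^2/(2\rho^2)}\,\E\big[\cosh(\langle w'',\zeta''\rangle/\rho)\,\mathbf 1_{\zeta''\in W}\big]\ \ge\ e^{-\|w''\|^2/(2\rho^2)}\Pr[\zeta''\in W].
\]

For a standard normal variable $G$ and $t>0$,
\[
\Pr[|G|\le t]\ge1-e^{-t^2/2}\ge\frac1{1+2/t^2}\ge e^{-2/t^2}.
\]
So by Lemma~\ref{sid}, every centered Gaussian vector $\zeta$ satisfies
\begin{equation}\label{slab}
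\Pr[\zeta\in W]\ge\exp\Big(-\frac1{18}\sum_{j}\operatorname{Var}\langle\nu_j,\zeta\rangle\Big).
\end{equation}
This gives $\Pr[\zeta''\in W]\ge e^{-N/18}$.

For $\zeta'$ we condition on a Gaussian mixture representation, as is done in~\cite{mixtures}. The vector $\zeta'$ has the law of $(\sqrt{2E_i}\,G_i)_{i\le d}$, where the $E_i$ are standard exponential, the $G_i$ are standard normal, and all are independent. Indeed, each entry has characteristic function $1/(1+t^2)$. Given the $E_i$, the variance of $\langle\nu_j,\zeta'\rangle$ is $2\sum_iE_i\nu_{j,i}^2$, whose mean is $2$. Applying \eqref{slab} conditionally and then Jensen's inequality gives $\Pr[\zeta'\in W]\ge e^{-N/9}$.

Combining these bounds and taking logarithms,
\[
N\Big(\ln\frac32-\frac16\Big)\le\frac{12\|w'\|_1}r+\frac{72\|w''\|^2}{r^2}.
\]
The claim follows because $\ln\frac32-\frac16>\frac15$.
\end{proof}

\begin{lemma}[One stage]\label{stage}
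Algorithm 2 never increases $\phi(x)$. If its input satisfies
\[
\phi(x)-\phi_\star\le\tfrac32\delta\qquad\text{and}\qquad\delta\ge10^4\Lambda\|x_\star-c\|_{(k)}^2/k^2,
\]
then its output satisfies $\phi(x)-\phi_\star\le\delta$.
\end{lemma}

\begin{proof}
Monotonicity is built into step 2. If $\tau\le\phi_\star$, the input already has error at most $\delta$. So assume $\tau>\phi_\star$. Then $\ell(x_\star)<\tau$ in every epoch.

Whenever a cut is made, $\langle v,z-x_\star\rangle=\ell(z)-\ell(x_\star)>r\|v\|$, so Lemma~\ref{cuts} applies. The hypothesis on $\delta$ gives $r^2\ge5000\|x_\star-c\|_{(k)}^2/k$, and hence $\|x_\star-c\|_{(k)}\le r\sqrt k/70$. An optimal decomposition therefore has $\|w'\|_1\le rk/70$ and $\|w''\|^2\le r^2k/4900$. The number of cuts is at most $(\frac{60}{70}+\frac{360}{4900})k<k$.

Thus at least $2k$ epochs make no cut. Each of them has $\ell(z)\le\tau+r\|v\|$. (If $v=0$, this holds because $\ell(z)=\ell(x_\star)<\tau$.) The last term of \eqref{descent} equals $\theta\delta/4$. So each such epoch multiplies the positive part of $\phi(x)-\tau-\delta/4$ by at most $1-\theta$, and the other epochs do not increase it. This quantity starts at $3\delta/4$, and $(1-\theta)^{2k}=(1+1/k)^{-2k}\le1/4$. Hence the output has $\phi(x)\le\tau+\delta/2$. The first hypothesis says that $\tau\le\phi_\star+\delta/2$, which finishes the proof.
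\end{proof}

\subsection{Convergence Properties for Case 1}
\begin{theorem}[Strongly Convex]\label{t1}
Suppose that $\phi$ is $\mu$-strongly convex, that $x_\star$ has at most $s$ nonzero entries ($s=d$ is allowed), and that $\varepsilon\le\Delta/2$. With probability one, Algorithm 3 returns a point with $\phi(x)-\phi_\star\le\varepsilon$. Its expected number of oracle calls is
\[
O\Big(\Big[n+\min\Big\{\Big(\frac{nL}\mu\Big)^{1/2},\Big(\frac{n^2sL}\mu\Big)^{1/3}\Big\}\Big]\log\frac\Delta\varepsilon\Big).
\]
\end{theorem}

\begin{proof}
Consider stage $j$, with $\delta=(2/3)^j\Delta$, and assume inductively that $\phi(x)-\phi_\star\le\frac32\delta$. Strong convexity gives $\|x-x_\star\|^2\le3\delta/\mu$. Since $c$ is a nearest $s$-sparse vector to $x$, we have $\|c-x_\star\|\le2\|x-x_\star\|$. The vector $x_\star-c$ has at most $2s$ nonzero entries, so
\[
\|x_\star-c\|_{(k)}^2\le\min\{1,2s/k\}\,\|x_\star-c\|^2\le\min\{1,2s/k\}\cdot12\delta/\mu .
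\]
The choice of $k$ ensures $k^2\ge Q\min\{1,2s/k\}$. Hence Lemma~\ref{stage} applies, and the stage ends with error at most $\delta$. By Lemma~\ref{epoch}, each stage costs at most $48nk$ calls in expectation.
\end{proof}

\subsection{Convergence Properties for Case 2}
Our main result replaces the Euclidean norm in the accelerated rate by the smaller norm $\|\cdot\|_{(S)}$, which decreases with $S$.

\begin{theorem}[Non-Strongly Convex]\label{t2}
Let $S$ be a power of two such that
\begin{equation}\label{rate}
\frac{10^4\Lambda\,\|x_\star-x_0\|_{(S)}^2}{S^2}\le\varepsilon,\qquad\text{where }\Lambda=\frac{2^{18}L}n .
\end{equation}
With probability one, Algorithm 4 has $\phi(x)-\phi_\star\le\varepsilon$ from the end of round $S$ onward. The expected number of oracle calls up to that time is at most $n+16n(j_0+72S)$. In particular, the algorithm reaches accuracy $\varepsilon$ after
\begin{equation}\label{main}
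O\Big(n\log\log n+\min_{1\le p\le2}\,n\Big(\frac{LR_p^2}{n\varepsilon}\Big)^{\frac p{p+2}}\Big)
\end{equation}
calls in expectation, with an absolute constant.
\end{theorem}

\begin{proof}
Write $w=x_\star-x_0$. The proximal gradient step in step 1 gives $\phi(x)-\phi_\star\le\frac L2\|w\|^2$ \cite[Lemma 2.3]{fista}, which is at most $b_0\Lambda\|w\|^2$.

In step 2 we have $\ell(x_0)\le\ell(x_\star)+\|w\|\|v\|\le\phi_\star+\|w\|\|v\|$. So \eqref{descent} applies with $\tau=\phi_\star$ and $r=\|w\|$. If the error before the $j$th epoch is at most $b_{j-1}\Lambda\|w\|^2$, then after it the error is at most
\[
\Big(\frac{b_{j-1}}{b_j}+\frac{b_j}2\Big)\Lambda\|w\|^2=b_j\Lambda\|w\|^2 .
\]
Now $b_{j_0}\le4$, and stages never increase $\phi$. Hence every round starts with error at most $4\Lambda\|w\|^2$.

Consider round $S$. By \eqref{rate} and \eqref{mono},
\[
\delta_J\ge S^3\varepsilon\ge10^4\Lambda S\|w\|_{(S)}^2\ge10^4\Lambda\|w\|^2 .
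\]
So the first hypothesis of Lemma~\ref{stage} holds for $j=J$. For each $j$ we have $k_j\le S$ and $(S/k_j)^3\le(3/2)^j$. Using \eqref{mono} again,
\[
\frac{10^4\Lambda\|w\|_{(k_j)}^2}{k_j^2}\le\Big(\frac S{k_j}\Big)^3\,\frac{10^4\Lambda\|w\|_{(S)}^2}{S^2}\le\delta_j ,
\]
which is the second hypothesis. Since $\delta_j=\frac32\delta_{j-1}$, induction on $j=J,\dots,0$ shows that the round ends with error at most $\delta_0=\varepsilon$.

Round $S$ has $3\sum_jk_j\le3(8S+J+1)\le36S$ epochs, because $J+1\le7.4\ln S+2\le4S$. The rounds up to $S$ therefore have at most $72S$ epochs in total, and Lemma~\ref{epoch} gives the cost. Finally, by \eqref{lp}, condition \eqref{rate} holds as soon as $S^{1+2/p}\ge4\cdot10^4\Lambda R_p^2/\varepsilon$ for some $p\in[1,2]$. This proves \eqref{main}.
\end{proof}

A bound on $R_p$ is needed only to decide when to stop. For nonnegative losses, $g=\lambda\|\cdot\|_1$ and $x_0=0$, one such bound is $R_1\le\phi(0)/\lambda$.

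\subsection{Lower Bound for Case 2}
The next theorem allows arbitrary adaptive queries anywhere in $\R^d$. The construction adapts the chains with flat regions of Woodworth and Srebro~\cite{ws}. Placing the links of one chain in random components is also used in~\cite{everest}.

\begin{theorem}[Lower Bound]\label{t3}
Let $n\ge2$ and $S\ge1$ be integers, $p\in[1,2]$, $L,R>0$ and $d\ge1000\,nS(6S)^4$. Consider any randomized algorithm that makes at most $nS$ oracle calls. There is an instance of \eqref{prob} with $g=0$ and a minimizer satisfying $\|x_\star\|_p=R$ on which, with probability at least $2/5$, the output $\hat x$ satisfies
\[
\phi(\hat x)-\phi_\star\ge\frac{LR^2}{16\,n\,(6S)^{1+2/p}} .
\]
\end{theorem}

\begin{proof}
We draw the instance from a finite family. By averaging, it suffices to treat a deterministic algorithm making exactly $T=nS$ calls.

\emph{The instance.} Put $N=6S$, $\alpha=RN^{-1/p}$ and $\gamma=\alpha/(4N)$, and let $B$ be the Euclidean ball of radius $\alpha\sqrt N$ about $0$. Draw distinct coordinates $c_1,\dots,c_N$ uniformly from $\{1,\dots,d\}$. Independently, draw owners $o_1,\dots,o_N\in\{1,\dots,n\}$, with $o_1$ uniform and each later $o_j$ uniform among the indices other than $o_{j-1}$. For $y\in\R^d$ write $y^{(0)}=\alpha$ and $y^{(j)}=y_{c_j}$. For $0\le k\le N$ define
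\[
C_i^k=\{y\in B:\ y^{(j-1)}-y^{(j)}\le\gamma\ \text{ for all }1\le j\le k\text{ with }o_j=i\}
\]
and $f_i^k=\frac L2\dist(\cdot,C_i^k)^2$. The instance is $f_i=f_i^N$.

The point $x_\star=\alpha\sum_je_{c_j}$ lies in all these sets, so $\phi_\star=0$ and $\|x_\star\|_p=R$. Each $f_i^k$ is convex and $L$-smooth. Its value and gradient at a point are determined by the projection of that point onto $C_i^k$.

\emph{A simulated oracle.} Keep a counter $k$, initially $0$. On a call $(i,x)$, first increase $k$ by one if $k<N$ and $i=o_{k+1}$. Then answer with $f_i^k$. For the $t$th call $(i_t,x_t)$, let $k_t$ be the counter used in the answer, and let $y_t$ be the projection of $x_t$ onto $C_{i_t}^{k_t}$. Let $y_{T+1}$ be the projection of the output onto $B$, and put $k_{T+1}=k_T$. Let $\mathcal E$ be the event that
\[
|y_t^{(j)}|\le\gamma/2\qquad\text{for all }t\le T+1\text{ and }k_t<j\le N .
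\]

Fix the owners. The event $\{k_t=k\}$, and the vector $y_t$ on that event, are determined by $c_1,\dots,c_k$. Given these coordinates, each later $c_j$ is uniform over $d-k$ possibilities. A point of $B$ has at most $64N^3$ entries of modulus above $\gamma/2$. Therefore
\[
\Pr[\mathcal E^c]\le(T+1)N\cdot\frac{64N^3}{d-N}\le\frac1{10}.
\]

If $k_t<N$, then $i_t\ne o_{k_t+1}$, because consecutive owners differ. So every constraint of $C_{i_t}^N$ that is missing from $C_{i_t}^{k_t}$ has $j\ge k_t+2$. On $\mathcal E$ the point $y_t$ satisfies these constraints, and it is then also the projection of $x_t$ onto $C_{i_t}^N$. By induction on $t$, the simulated and true executions coincide on $\mathcal E$.

\emph{Speed of the counter.} After call $T$, extend the simulation by calls at $0$ that cycle through the indices. Phase $j$ consists of the calls that arrive while the counter is $j-1$. Condition on all coordinates and on $o_1,\dots,o_{j-1}$. These determine the earlier phases, and the calls of phase $j$ follow a fixed sequence until one of them hits $o_j$. The first $\lceil n/2\rceil-1$ terms of that sequence miss $o_j$ with probability at least $1-(\lceil n/2\rceil-1)/(n-1)\ge1/2$.

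So the number of phases with at least $n/2$ calls stochastically dominates a binomial variable with parameters $N$ and $1/2$. With probability at least $1/2$, the $N$ phases take at least $nN/4>T$ calls, and then $k_T<N$.

\emph{The error.} With probability at least $2/5$, both $\mathcal E$ and $k_T<N$ hold. In that case $y=y_{T+1}$ has $y^{(N)}\le\gamma/2$. The violations $\beta_j=\max\{0,y^{(j-1)}-y^{(j)}-\gamma\}$ then sum to at least $\alpha-\gamma/2-N\gamma\ge\alpha/2$. Constraints with the same owner involve disjoint sets of at most two coordinates, and $C_i^N\subseteq B$. Hence
\[
\dist(\hat x,C_i^N)^2\ge\dist(y,C_i^N)^2\ge\frac12\sum_{j:\,o_j=i}\beta_j^2 .
\]
Summing over $i$ gives $\phi(\hat x)\ge\frac L{4n}\sum_j\beta_j^2\ge\frac{L\alpha^2}{16nN}$, which is the claimed bound.
\end{proof}

Call an algorithm \emph{rotation-invariant} if, when $g=0$ and $x_0=0$, an orthogonal change of variables in the components does not change the distribution of its error and its cost. This holds for FSVRG and for the Euclidean versions of the methods in \cite{katyusha,varag,vrada,recapp}.

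\begin{corollary}
There is an absolute constant $c_0>0$ such that the following holds for $n\ge2$, $p\in[1,2]$ and $\varepsilon\le c_0LR^2/n$. Suppose an algorithm has expected error at most $\varepsilon$ on all instances with $R_p\le R$, in every dimension. Then its worst-case expected number of calls is $\Omega\big(n(LR^2/(n\varepsilon))^{p/(p+2)}\big)$. If the algorithm is rotation-invariant, this number is $\Omega(\sqrt{nLR^2/\varepsilon})$.
\end{corollary}

\begin{proof}
Take $x_0=0$, and let $T_0>0$ bound the expected cost. Truncate the algorithm after $nS$ calls, where $S=\lceil5T_0/n\rceil$. By Markov's inequality, truncation occurs with probability at most $1/5$. Theorem~\ref{t3} then gives $\varepsilon\ge LR^2/(80n(6S)^{1+2/p})$. For small $c_0$ this forces $S\ge2$, so $T_0\ge nS/10$, and the first claim follows.

For the second claim, any instance with $\|x_\star\|=R$ can be rotated so that $x_\star=Re_1$, which has $R_p=R$. A rotation-invariant algorithm therefore has the same guarantees on the instances of Theorem~\ref{t3} for $p=2$, and the argument above applies with $p=2$.
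\end{proof}

\section{Discussion and Conclusion}
The rate $O(1/S^2)$ of FSVRG is optimal when only the Euclidean distance to a solution is taken into account. With $R_p\le R$ for some $p\in[1,2]$, we showed that the optimal number of oracle calls is
\[
\Theta\big(n^{2/(p+2)}(LR^2/\varepsilon)^{p/(p+2)}\big)
\]
whenever this quantity exceeds a sufficiently large constant times $n\log\log n$. One algorithm attains it for all $p$.

The results have several limits. The components are treated as black boxes, and CSVRG uses their values as well as their gradients. It takes $\varepsilon$ as an input, its constants are large, and we report no experiments. We do not claim that Theorem~\ref{t1} is optimal. We also have not analyzed the arithmetic cost of the centroids. The proofs only require that each side of every hyperplane through $z$ carry at most $2/3$ of the mass of $K$, which leaves room for approximate centroids computed by random walks~\cite{bv,lv}. We do not know whether the cubic rate can be reached with the arithmetic cost per pass of FSVRG.

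\section*{APPENDIX: Proof of Lemma~\ref{epoch}}
One trial (steps 1 to 4) makes $n$ calls at $x$, then $2(n+1)+2n$ calls in the two runs, and $n$ calls at $x^+$. That is at most $8n$ calls. The point $x^+$ is a convex combination of points of $\dom g$. Convexity gives $l\le f$, and the optimality of $\check y$ gives $v\in\partial(l+g)(\check y)$. Hence $\ell\le l+g\le\phi$. It remains to show that a trial passes \eqref{test} with probability at least $1/2$.

Each $h_i$ is convex and $m$-smooth, since $a\theta L=(1-\theta)m$. Also $\nabla h_i(y)=a\nabla f_i(X(y))$ and $X(x)=x$. Put $A=a(1-\theta)/\theta=a^2\Lambda$, and define
\[
H=h+\psi,\qquad\underline H(y)=\frac a\theta\,l(X(y))+\psi(y)=A\,l(x)+a\,l(y)+\psi(y).
\]
Both functions are $1$-strongly convex, $\underline H\le H$, and $\check y$ minimizes $\underline H$. Note that $\underline H-\psi$ is the average of the tangents of $h_{i_t}$ at $y_{t-1}$ over the second run. Let $y_\star$ minimize $H$, and set
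\[
e_1=H(\hat y)-H(y_\star)\ge0,\qquad e_2=H(y_\star)-\underline H(\check y)\ge0,
\]
\[
\Gamma=\|z-y_\star\|^2+\frac1{mn}\sum_i\|\nabla h_i(x)-\nabla h_i(y_\star)\|^2 .
\]
Measuring the subproblem error against a distance term plus a snapshot term follows RECAPP~\cite{recapp}. Here we must control the dual error $e_2$ as well.

\paragraph{Step 1: the test is passed if $e_1+e_2\le\Gamma/8$.}
We have $\min(a\,l+\psi)=a\ell(z)-\frac{a^2}2\|v\|^2$. So \eqref{test}, multiplied by $a/\theta$, reads
\[
\frac a\theta\,\phi(x^+)\le A\,g(x)+A\,[f(x)-l(x)]+\underline H(\check y).
\]
By convexity of $g$, the left side is at most $A\,g(x)+H(\hat y)-\frac12\|\hat y-z\|^2$. It therefore suffices that
\begin{equation}\label{suff}
e_1+e_2\le\tfrac12\|\hat y-z\|^2+A\,[f(x)-l(x)].
\end{equation}

In the second run, write $q_{i_t}=\nabla h_{i_t}(y_{t-1})$. Give tuples $(y,(p_i)_i)$ the norm whose square is $\|y\|^2+\frac1{mn}\sum_i\|p_i\|^2$, and let
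\[
U_0=(z,(\nabla h_i(x))_i),\qquad U_\star=(y_\star,(\nabla h_i(y_\star))_i),\qquad U=(\hat y,(q_i)_i).
\]
Then $\|U_0-U_\star\|^2=\Gamma$. By \eqref{coco} for the $f_i$ and the identity $A/(La^2)=1/m$, the right side of \eqref{suff} is at least $\frac12\|U-U_0\|^2$. By strong convexity of $H$ and \eqref{coco} for the $h_i$,
\[
\|U-U_\star\|^2\le2e_1+2[H(y_\star)-\underline H(y_\star)]\le2(e_1+e_2).
\]
If $e_1+e_2\le\Gamma/8$, then $\|U-U_\star\|\le\sqrt\Gamma/2$. Hence $\|U-U_0\|\ge\sqrt\Gamma/2$, and \eqref{suff} holds.

\paragraph{Step 2: an inequality for any run.}
Define
\begin{align*}
D_i(y)&=h_i(y)-h_i(y_\star)-\langle\nabla h_i(y_\star),y-y_\star\rangle,\\
P(y)&=\psi(y)-\psi(y_\star)+\langle\nabla h(y_\star),y-y_\star\rangle,\\
\xi_i&=\nabla h_i(y_\star)-\nabla h_i(x)-\nabla h(y_\star)+\nabla h(x).
\end{align*}
Then $D_i\ge0$, and $P\ge0$ because $-\nabla h(y_\star)\in\partial\psi(y_\star)$. Also $H-H(y_\star)=\frac1n\sum_iD_i+P$. The $\xi_i$ sum to zero, and $\sigma^2:=\frac1n\sum_i\|\xi_i\|^2\le m\Gamma$. Thus
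\begin{equation}\label{sig}
\eta\sigma^2\le2^{-12}\Gamma,\qquad\sigma/\sqrt n\le2^{-9}\sqrt\Gamma .
\end{equation}

With $G_t=\nabla D_{i_t}(y_{t-1})+\xi_{i_t}$, the iterate $y_t$ minimizes $\langle G_t,y\rangle+P(y)+\frac1{2\eta}\|y-y_{t-1}\|^2$. The $(1/\eta)$-strong convexity of this function and Young's inequality give, for every $u\in\dom g$,
\[
\langle G_t,y_{t-1}-u\rangle+P(y_t)-P(u)\le\frac\eta2\|G_t\|^2+\frac{\|u-y_{t-1}\|^2-\|u-y_t\|^2}{2\eta}.
\]
By \eqref{coco} and $2\eta m\le\frac12$, we have $\frac\eta2\|G_t\|^2\le\frac12D_{i_t}(y_{t-1})+\eta\|\xi_{i_t}\|^2$. Let $T_t$ be the affine function tangent to $D_{i_t}$ at $y_{t-1}$, and put $\omega_t=\langle\xi_{i_t},y_\star-y_{t-1}\rangle+\eta\|\xi_{i_t}\|^2$. We obtain
\begin{equation}\label{one}
\begin{split}
\tfrac12D_{i_t}(y_{t-1})+P(y_t)\le{}&T_t(u)+P(u)+\langle\xi_{i_t},u-y_\star\rangle+\omega_t\\
&+\frac{\|u-y_{t-1}\|^2-\|u-y_t\|^2}{2\eta}.
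\end{split}
\end{equation}
Take $u=y_\star$, where $T_t(y_\star)\le0$ and $P(y_\star)=0$. Summing over $t\le k$ and dividing by $n$ gives
\begin{equation}\label{sum}
\frac1n\sum_{t\le k}\big[\tfrac12D_{i_t}(y_{t-1})+P(y_t)\big]+\frac{\|y_k-y_\star\|^2}{128}\le\frac\Gamma{128}+\frac1n\sum_{t\le k}\omega_t .
\end{equation}

\paragraph{Step 3: the first run.}
Here $i_t$ is independent of $y_{t-1}$. So $\E\omega_t=\eta\sigma^2$ and $\E D_{i_t}(y_{t-1})=\E\frac1n\sum_iD_i(y_{t-1})$. Take expectations in \eqref{sum} with $k=n+1\le2n$, and drop nonnegative terms. With the convexity of $H$ this gives
\[
\tfrac12\E e_1\le\frac1{2n}\sum_{t=1}^n\E[H(y_t)-H(y_\star)]\le\frac\Gamma{128}+2^{-11}\Gamma .
\]
Hence $\E e_1\le\Gamma/32$.

\paragraph{Step 4: the second run.}
Given $i_1,\dots,i_{t-1}$, the conditional mean $M_t$ of $\xi_{i_t}$ is the average of the $n-t+1$ unused vectors. Their indices form a uniformly random subset. Since $\sum_i\xi_i=0$, the vectors at two distinct random indices have nonpositive expected inner product. Therefore $\E\|M_t\|^2\le\sigma^2/(n-t+1)$.

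Let $Y^2=\max_{0\le k\le n}\E\|y_k-y_\star\|^2$, which is finite. By the Cauchy--Schwarz inequality and \eqref{sig}, for every $k\le n$,
\[
\frac1n\sum_{t\le k}\E\omega_t\le\frac{Y\sigma}n\sum_{j=1}^n\frac1{\sqrt j}+\eta\sigma^2\le2^{-8}Y\sqrt\Gamma+2^{-12}\Gamma .
\]
Now \eqref{sum} yields $Y^2\le\frac{33}{32}\Gamma+\frac12Y\sqrt\Gamma$. Hence $Y\le\frac32\sqrt\Gamma$, and so $\frac1n\sum_{t\le n}\E\omega_t\le\Gamma/128$.

Inequality \eqref{one} holds for every outcome and every $u\in\dom g$, so we may take $u=\check y$. Because the indices form a permutation,
\[
\sum_t\xi_{i_t}=0,\qquad\frac1n\sum_tT_t(\check y)+P(\check y)=\underline H(\check y)-H(y_\star)=-e_2 .
\]
The left side of \eqref{one} is nonnegative, so averaging over $t$ gives
\[
e_2\le\frac1n\sum_t\omega_t+\frac{\|\check y-z\|^2}{128}.
\]
Strong convexity of $\underline H$ gives $\|\check y-y_\star\|^2\le2[\underline H(y_\star)-\underline H(\check y)]\le2e_2$. Hence $\|\check y-z\|^2\le4e_2+2\Gamma$. It follows that $\frac{31}{32}\E e_2\le\frac3{128}\Gamma$, and so $\E e_2\le\Gamma/32$.

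\medskip
Steps 3 and 4 give $\E[e_1+e_2]\le\Gamma/16$. By Markov's inequality, $e_1+e_2\le\Gamma/8$ with probability at least $1/2$; if $\Gamma=0$, this holds with probability one. By Step 1 the expected number of trials is at most $2$, which proves the lemma.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18(221), 2018.
\bibitem{fista} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{bv} D. Bertsimas and S. Vempala. Solving convex programs by random walks. \emph{J. ACM}, 51, 2004.
\bibitem{steiner} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
\bibitem{recapp} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. \emph{ICML}, 2022.
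\bibitem{doikov} N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{mixtures} A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. \emph{Ann. Probab.}, 46, 2018.
\bibitem{bayes} R. Gilad-Bachrach, A. Navot and N. Tishby. Bayes and Tukey meet at the center point. \emph{COLT}, 2004.
\bibitem{guzman} C. Guzm\'an. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. \emph{COLT}, 2015.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{lanlevel} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.
\bibitem{varag} G. Lan, Z. Li and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. \emph{NeurIPS}, 2019.
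\bibitem{lnn} C. Lemar\'echal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69, 1995.
\bibitem{levin} A. Y. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.}, 6, 1965.
\bibitem{catalyst} H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NIPS}, 2015.
\bibitem{loginov} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{miso} J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. \emph{SIAM J. Optim.}, 25, 2015.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
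\bibitem{newman} D. J. Newman. Location of the maximum on unimodal surfaces. \emph{J. ACM}, 12, 1965.
\bibitem{everest} M. Rudomanov, I. Fomin, A. V. Gasnikov and F. S. Stonyakin. Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.
\bibitem{fsvrg} F. Shang, Y. Liu, J. Cheng and J. Zhuo. Fast stochastic variance reduced gradient method with momentum acceleration for machine learning. arXiv:1703.07948, 2017.
\bibitem{sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.
\bibitem{vrada} C. Song, Y. Jiang and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. \emph{NeurIPS}, 2020.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
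\bibitem{proxsvrg} L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM J. Optim.}, 24, 2014.
\end{thebibliography}

\end{document}
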